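\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}

\title[Bessel processes and extreme zeros]{Bessel processes of type A between the extreme
zeros of their expected characteristic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(X_t)_{t\ge0}$ be a Bessel process of type $A_{N-1}$ with $N\ge2$ and multiplicity $k>0$.
We show that, at any fixed time $t>0$, all particles lie between the extreme zeros of
$p(z)=\EE(\prod_{i=1}^N(z-X_{t,i}))$ with probability at least $e^{-C(1+1/k)}$. The constant
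$C$ is absolute, so the bound is uniform in the dimension, the time, and the deterministic
starting point. We also give a uniform lower bound for the left tail of the largest particle.
Examples show that the dependence on $k$ is optimal up to the value of $C$, and that the optimal
uniform tail exponent is $4$ rather than the Tracy--Widom exponent $3$.
\end{abstract}

\maketitle

\section{Introduction}

The Bessel process of type $A_{N-1}$ with multiplicity $k>0$, also called Dyson's Brownian motion
with index $2k$, is the diffusion on $C_N:=\{x\in\RR^N:\ x_1\ge\ldots\ge x_N\}$ given by
\begin{equation}\label{sde}
dX_{t,i}=dB_{t,i}+k\sum_{j:j\ne i}\frac{dt}{X_{t,i}-X_{t,j}},\qquad X_0=x\in C_N .
\end{equation}
For $t>0$ the density of $X_t$ on $C_N$ is, up to a factor which does not depend on $x,y$,
\begin{equation}\label{density}
e^{-(\|x\|^2+\|y\|^2)/(2t)}\,J_k(x/\sqrt t,y/\sqrt t)\prod_{i<j}(y_i-y_j)^{2k}.
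\end{equation}
Here the Bessel function $J_k$ is permutation invariant in each argument, and $J_k(0,y)=1$.

Kornyik, Voit, and Woerner \cite{KVW} built martingales for these processes from the elementary
symmetric polynomials. Their Proposition 2.3 gives
\begin{equation}\label{charpol}
p(z):=\EE\Bigl(\prod_{i=1}^N(z-X_{t,i})\Bigr)=e^{-kt\partial_z^2/2}\prod_{i=1}^N(z-x_i);
\end{equation}
see also \cite{V}. This is a Hermite polynomial for $x=0$, and for every $x$ it has real zeros
$\lambda_1>\ldots>\lambda_N$. We ask how much (\ref{charpol}) says about the particles themselves.

The question is suggested by the interlacing families of Marcus, Spielman, and Srivastava
\cite{MSS1}. For the random polynomials covered by their method, the largest zero is at most the
largest zero of the expectation with positive probability. The method treats one end of the spectrum
at a time, and the probability may be exponentially small in the degree. For Bessel processes
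positivity is obvious from (\ref{density}), and the issue is the size of the probability.
Let $\Phi$ be the standard normal distribution function. We prove that, with an absolute constant $C$,
\begin{equation}\label{intro1}
\Phi(-C/\sqrt k)\le \PP(X_{t,1}\le\lambda_1)\le 1/2
\end{equation}
for all $N\ge1$, $k,t>0$ and $x\in C_N$, and that for $N\ge2$ also
\begin{equation}\label{intro2}
\PP(\lambda_N\le X_{t,N}\le X_{t,1}\le\lambda_1)\ge e^{-C(1+1/k)}.
\end{equation}
Both lower bounds are optimal up to the value of $C$. In particular, although $p$ depends on $k$ only
through the time scale, the information it carries about the particles is lost as $k\to0$.
Further, for an explicit edge scale $\gamma$ and $y\ge1$, we obtain
$\PP(X_{t,1}\le\lambda_1-y\gamma)\ge e^{-C(1/k+ky^4)}$, and the exponent $4$ cannot be lowered.

For $x=0$ and fixed $k$, a lower bound in (\ref{intro1}) which is uniform in $N$ follows from the
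Tracy--Widom limit in \cite{RRV}. The left tail then has the exponent $3$; see \cite{RRV,LR}.
Edge limits for starting points with a regular square root edge are studied in \cite{LY,AdH}.
For general starting points, the closest results known to us are rigidity estimates which confine the
particles to a neighborhood of the support of a free convolution; see \cite{AgH} and also \cite{HX}.
The zeros $\lambda_1,\lambda_N$ lie strictly between the outer edges of this support
(Lemma \ref{edge}), so that confinement of this kind does not bound the probabilities above from below.

Our main tool is a barrier in the spirit of \cite{BSS} which moves along the characteristics
used in \cite{HL,AdH,AgH}. We protect it by a change of measure whose cost does not depend on $N$, and
we push the extreme particles inwards at a suitable moment. Section 2 deals with the zeros of $p$,
Section 3 with convexity and comparison, and Section 4 with the barriers. The main results and the
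examples are in Section 5. Throughout, $C,c>0$ are absolute constants which may change from line to line.

We close the introduction with the known results which we use.

\begin{theorem}\label{known}
\begin{enumerate}
\item[(1)] {\rm(\cite{CL}; see also \cite[Theorem 1.1]{KVW})} For all $k>0$ and $x\in C_N$, equation
(\ref{sde}) has a unique strong solution in $C_N$, and its density is given by (\ref{density}).
\item[(2)] {\rm\cite{R}} For $y\in\RR^N$, the function $x\mapsto J_k(x,y)$ is the Laplace transform
of a compactly supported probability measure. In particular it is log-convex.
\item[(3)] {\rm\cite{E}} For a standard Gaussian measure $\mu$, nonempty convex sets $A,A'$, and
$0<\theta<1$,
$$\Phi^{-1}(\mu(\theta A+(1-\theta)A'))\ge\theta\,\Phi^{-1}(\mu(A))+(1-\theta)\,\Phi^{-1}(\mu(A')).$$
\item[(4)] {\rm\cite{BGLS}} Let $h$ be a real homogeneous polynomial and $e$ a real vector with
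$h(e)\ne0$, such that $z\mapsto h(ze-v)$ has only real zeros for all real $v$. Then, for each $j$,
the sum of the $j$ largest zeros is a convex function of $v$.
\item[(5)] {\rm\cite{RRV}} For $x=0$, fixed $k$ and $N\to\infty$, $N^{1/6}(X_{1/k,1}-2\sqrt N)$
converges in law to a variable $TW_{2k}$ with $\PP(TW_{2k}\le-a)=e^{-(1+o(1))ka^3/12}$ as $a\to\infty$.
\end{enumerate}
\end{theorem}

\section{The zeros of the expected characteristic polynomial}

Put $\sigma:=k^{-1/2}$ and $Y_t:=X_{t/k}$. With a new Brownian motion $B$,
\begin{equation}\label{sdeY}
dY_{t,i}=\sigma\,dB_{t,i}+\sum_{j:j\ne i}\frac{dt}{Y_{t,i}-Y_{t,j}} .
\end{equation}
The generator is $\frac{\sigma^2}2\Delta+D$ with $Df:=\sum_{i<j}(\partial_if-\partial_jf)/(x_i-x_j)$.
We write $\PP_x$ for the law with start in $x$. We study $Y_T$ for a fixed $T>0$, and along a path
$s:=T-t$ always denotes the remaining time.

For $x\in\RR^N$ and $s>0$ let $Q(z):=e^{-s\partial_z^2/2}\prod_i(z-x_i)$. Define $Q_i$ in the same
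way without the factor $z-x_i$, and let $\mu_j$ be the zeros of $Q_i$. Then
$Q=(z-x_i-s\partial_z)Q_i$, i.e.,
\begin{equation}\label{ratio}
\frac{Q(z)}{Q_i(z)}=z-x_i-s\sum_j\frac1{z-\mu_j}.
\end{equation}
By induction on $N$, the zeros of $Q$ are real and simple, and they strictly interlace the $\mu_j$.
We denote them by $\lambda_1(x,s)>\ldots>\lambda_N(x,s)$, collect them in the vector $\phi_s(x)$,
and write $\lambda:=\lambda_1$. These functions are smooth and symmetric in $x$. We have
$\phi_s\circ\phi_t=\phi_{s+t}$, and implicit differentiation shows that $t\mapsto\phi_t(x)$ solves
(\ref{sdeY}) with $\sigma=0$ for $t>0$. Therefore $\partial_s\lambda=D\lambda$, and all $x_i$ lie in
$[\lambda_N,\lambda_1]$.

Apply Theorem \ref{known}(4) to $h(x,r):=\EE\prod_j(x_j+\mathrm irG)$, with $G$ standard normal, and
to $e=(1,\ldots,1,0)$. Since $\sum_i\lambda_i=\sum_ix_i$, we find for $0<\theta<1$ that
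\begin{equation}\label{major}
\phi_s(\theta x+(1-\theta)x')\quad\text{is majorized by}\quad\theta\phi_s(x)+(1-\theta)\phi_s(x').
\end{equation}
In particular, $\lambda$ is convex in $x$.

For $\omega>\max_ix_i$ we put
$$\alpha_i:=\frac1{\omega-x_i},\qquad m_p=m_p(x,\omega):=\sum_{i=1}^N\alpha_i^p .$$
From $\alpha_i-\alpha_j=(x_i-x_j)\alpha_i\alpha_j$ we obtain for $p=1,2,3$ that
\begin{equation}\label{mp}
\begin{gathered}
Dm_p=p\,m_1m_{p+1}+F_p-\tfrac{p(p+1)}2m_{p+2},\\
\Delta m_p=p(p+1)m_{p+2},\qquad \partial_\omega m_p=-p\,m_{p+1},
\end{gathered}
\end{equation}
where $F_1:=0$, $F_2:=m_2^2$, and $F_3:=3m_2m_3$. Now define
\begin{equation}\label{rho}
\rho(x,s):=\min_{\omega>\max_ix_i}(\omega+s\,m_1),\qquad \gamma(x,s):=s\,m_3^{1/3},
\end{equation}
where $m_3$ is taken at the minimizer, i.e., at the unique $\omega$ with $sm_2=1$. Up to scaling,
$\rho$ is the right edge of the free convolution of the empirical measure of $x$ with a semicircle
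law; see \cite{B}. At the minimizer, $\alpha_i\le\gamma/s$ and $\gamma^2\le s$.

The function $\rho$ is smooth. Its first derivatives are those of $\omega+sm_1$ with $\omega$ frozen
at the minimizer, and its Hessian in $x$ is bounded above by the frozen one. Thus (\ref{mp}) gives
\begin{equation}\label{rhodrift}
\bigl(-\partial_s+D+\tfrac{\sigma^2}2\Delta\bigr)\rho\le(\sigma^2-1)\,s\,m_3=(\sigma^2-1)\gamma^3/s^2,
\end{equation}
with equality for $\sigma=0$.

The inequality $\lambda\le\rho$ is known from finite free probability \cite{MSS2}. We need the order
of the difference.

\begin{lemma}\label{edge}
For all $x\in\RR^N$ and $T>0$, we have $\gamma/6\le\rho-\lambda\le3\gamma$ at $(x,T)$.
\end{lemma}

\begin{proof}
Let $\omega_t$ and $\gamma_t$ be the minimizer and the scale which belong to $(\phi_t(x),s)$.
In general $0\le\rho(x,s)-\max_ix_i\le2\sqrt{Ns}$, so $\rho(\phi_t(x),s)\to\lambda(x,T)$ for $t\to T$.
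By (\ref{rhodrift}),
\begin{equation}\label{gap}
\rho(x,T)-\lambda(x,T)=\int_0^T\gamma_t^3s^{-2}\,dt .
\end{equation}
Differentiating $m_2=1/s$ with (\ref{mp}), we get $\dot\omega_t=m_1-3m_4/(2m_3)$, and then
$$\frac d{dt}\log\gamma_t^3=-6\,\frac{m_5}{m_3}+\frac92\,\frac{m_4^2}{m_3^2}.$$
This is nonpositive, as $m_4^2\le m_3m_5$. Hence (\ref{gap}) is at most
$\int_0^\infty\min(s^{-1/2},\gamma^3s^{-2})\,ds=3\gamma$. The derivative is also at least
$-6\gamma_t^2/s^2$, which yields $\gamma_t^{-2}\le\gamma^{-2}+4/s$. So $\gamma_t^2\ge s/5$ for
$s\le\gamma^2$. As $\gamma^2\le T$, (\ref{gap}) is at least $2\cdot5^{-3/2}\gamma\ge\gamma/6$.
\end{proof}

\begin{lemma}\label{deriv}
For all $x\in\RR^N$ and $s>0$,
$$0\le\Delta\lambda\le54\,\gamma^3/s^2\qquad\text{and}\qquad\|\nabla\lambda\|^2\le81\,\gamma^4/s^2.$$
\end{lemma}

\begin{proof}
By (\ref{ratio}), $x_i=\lambda-s\sum_j(\lambda-\mu_j)^{-1}$, where the $\mu_j<\lambda$ do not depend on
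$x_i$. Hence $\partial_i\lambda=(1+s\sum_j(\lambda-\mu_j)^{-2})^{-1}>0$ and
\begin{equation}\label{second}
0\le\partial_i^2\lambda=2s(\partial_i\lambda)^3\sum_j(\lambda-\mu_j)^{-3}
\le2s^{-1/2}(\partial_i\lambda)^{3/2}.
\end{equation}
Write $\partial_i\lambda=q_i^2\gamma^2/s$ with $q_i>0$. Let $0\le d_i\le s/(2\gamma)$, so that
$\alpha_id_i\le1/2$ at the minimizer for $x$. Using this minimizer as a trial point for $\rho(x+d,s)$,
we obtain from the convexity of $\lambda$ and Lemma \ref{edge} that
$$\sum_id_i\,\partial_i\lambda\le\rho(x+d,s)-\rho(x,s)+3\gamma\le2s\sum_i\alpha_i^2d_i+3\gamma .$$
If $d$ has the single nonzero entry $d_i=s/(2\gamma)$, this gives $q_i^2\le8$. We may therefore take
$d_i=q_is/(6\gamma)$ for all $i$. H\"older's inequality then gives $\|q\|_3^3\le2\|q\|_3+18$. Thus
$\|q\|_4\le\|q\|_3\le3$, and both claims follow with (\ref{second}).
\end{proof}

\section{Convexity and comparison results}

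\begin{lemma}\label{concave}
For $x\in C_N$, the function
$$g(z',z):=\Phi^{-1}\bigl(\PP_x(z'\le Y_{T,N},\ Y_{T,1}\le z)\bigr)$$
is concave on $\{z'<z\}$. The function $g(z):=\Phi^{-1}(\PP_x(Y_{T,1}\le z))$ is concave on $\RR$, and
$$g(\lambda(x,T))\le0\le g(\EE\,Y_{T,1}).$$
\end{lemma}

\begin{proof}
Let $l\in\mathbb N$, $\delta:=T/l$, and let $G$ be a standard Gaussian vector in $\RR^N$. Let $u_0$ be
the indicator function of $[z',z]^N$, and put
$$u_{j+1}(x):=\EE\,u_j(\phi_\delta(x)+\sigma\sqrt\delta\,G).$$
We first show that $u_l(x)\to\Phi(g(z',z))$ for $l\to\infty$. The operators $\Delta$ and $D$ preserve the
finite-dimensional space of symmetric polynomials of degree at most $d$. On this space, the two steps of
our recursion act as $e^{\delta\sigma^2\Delta/2}$ and $e^{\delta D}$, and the semigroup of $Y$ acts as
$e^{T(\sigma^2\Delta/2+D)}$. Permute the coordinates uniformly at random. By the Lie product formula,
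all moments of the chain after $l$ steps then converge to those of $Y_T$. As $Y_T$ has Gaussian tails
and a density, the claimed convergence follows.

Next we show that, for $j\ge1$, the function $g_j:=\Phi^{-1}\circ u_j$ is concave in $(x,z',z)$ and
symmetric in $x$. If $g_j$ has these properties, then $\EE\,u_j(x+\sigma\sqrt\delta G)$ is the Gaussian
measure of $\{(\xi,r):\ r\le g_j(x+\sigma\sqrt\delta\xi,z',z)\}$. These sets are the sections of one
convex set, so Theorem \ref{known}(3) shows that the Gaussian step preserves both properties. For $j=0$
we use the sets $\{\xi:\ x+\sigma\sqrt\delta\xi\in[z',z]^N\}$ instead. Composition with $\phi_\delta$
preserves the properties by (\ref{major}), since a symmetric concave function decreases in the
majorization order. Letting $l\to\infty$ and $z'\to-\infty$, we get both concavity statements.

Now take $z'=-\infty$. We claim that $u_j(x)\le1/2$ whenever $j\ge1$ and $\lambda(x,j\delta)\ge z$. This
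is clear for $j=1$. If $\lambda(x,(j+1)\delta)\ge z$, then $g_j(\phi_\delta(x))\le0$ by induction.
Concavity gives $u_j(\phi_\delta(x)+\xi)+u_j(\phi_\delta(x)-\xi)\le1$ for all $\xi$, and so
$u_{j+1}(x)\le1/2$. In the limit, $g(\lambda(x,T))\le0$.

Finally, $g(Y_{T,1})$ is standard normal, and Jensen's inequality gives $g(\EE\,Y_{T,1})\ge0$. This last
argument is taken from \cite{K}.
\end{proof}

Part (1) of the next lemma is standard, and part (2) is a case of the dimension-free Harnack inequality
of Wang \cite{W}. We include proofs because the drift is singular.

\begin{lemma}\label{compare}
Let $x,x'\in C_N$.
\begin{enumerate}
\item[(1)] If $x_i\le x_i'$ for all $i$, then the solutions $Y,Y'$ of (\ref{sdeY}) with these starting
points and the same $B$ satisfy $Y_{t,i}\le Y'_{t,i}$ for all $i,t$.
\item[(2)] For $s>0$ and Borel sets $A\subset C_N$,
$$\PP_x(Y_s\in A)\ge\PP_{x'}(Y_s\in A)^2\exp\bigl(-\|x-x'\|^2/(\sigma^2s)\bigr).$$
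\end{enumerate}
\end{lemma}

\begin{proof}
The functions $f_i:=\max(Y_{t,i}-Y'_{t,i},0)$ are absolutely continuous, and almost everywhere
$$\frac d{dt}\sum_if_i^2
=2\sum_{i<j}(f_i-f_j)\Bigl(\frac1{Y_{t,i}-Y_{t,j}}-\frac1{Y'_{t,i}-Y'_{t,j}}\Bigr)\le0 .$$
This proves (1). Extend $x\mapsto\PP_x(Y_s\in A)$ symmetrically to $\RR^N$. By (\ref{density}) and
Theorem \ref{known}(2), its product with $e^{\|x\|^2/(2\sigma^2s)}$ is log-convex. Apply this to the
midpoint $x'$ of $x$ and $2x'-x$, and bound the probability at $2x'-x$ by $1$. This gives (2).
\end{proof}

For large multiplicities we need the size of the fluctuations.

\begin{lemma}\label{smallnoise}
Let $\sigma^2\le1/2$ and $x\in C_N$, and take $\lambda,\gamma$ at $(x,T)$. Then, with an absolute
constant $C_0$,
$$\EE\,Y_{T,1}\le\lambda+162\,\sigma^2\gamma\qquad\text{and}\qquad
\PP_x(Y_{T,1}>\lambda+C_0\sigma\gamma)\le1/4 .$$
\end{lemma}

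\begin{proof}
Put $\gamma_t:=\gamma(Y_t,s)$, $H_t:=(\rho-\lambda)(Y_t,s)\ge0$, and $I:=\int_0^T\gamma_t^3s^{-2}dt$.
The gradients of $\rho$ and $\lambda$ are probability vectors, so the stochastic integrals below are
martingales. By (\ref{rhodrift}), $\partial_s\lambda=D\lambda$, and $\Delta\lambda\ge0$, the drift of
$H_t$ is at most $-\gamma_t^3/(2s^2)$. Thus $H$ is a supermartingale, and $\EE I\le2H_0\le6\gamma$.

It\^o's formula for $\lambda(Y_t,s)$ and Lemma \ref{deriv} give
$$Y_{T,1}-\lambda\le K_T+27\sigma^2I,\qquad d\langle K\rangle_t\le81\sigma^2\gamma_t^4s^{-2}dt,$$
for a martingale $K$ with $K_0=0$. This proves the first claim. The process $H$ reaches $30\gamma$ with
probability at most $1/10$. Until then, $\gamma_t\le180\gamma$ by Lemma \ref{edge}, so that $K$, stopped
at this time, has variance at most $C\sigma^2\gamma^2$. The inequalities of Chebyshev and Markov now
give the second claim.
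\end{proof}

\section{Barriers}

In this section $M\ge1$ is a large absolute constant, and $n$ is a real number with
\begin{equation}\label{n}
n\ge M(1+\sigma^2).
\end{equation}
In Lemmas \ref{flow} and \ref{push} and their proofs, the constants $C$ do not depend on $M$. The
value of $M$ is fixed by finitely many requirements in these two proofs.

Let $x\in C_N$ and a remaining time $s\ge0$ be given. An \emph{upper barrier} is a pair $(\omega,\ell)$
with $\omega>x_1$ and $\ell>0$. We associate with it the scales
$$S:=s+\ell,\qquad \eta:=\sqrt{n\ell},\qquad b:=\frac{\sqrt{\ell/n}}{S},$$
and the quantities
$$Z:=\omega+s\,m_1,\qquad V:=\frac{m_2-1/S}{nb^2},\qquad W:=\frac{m_3}{nb^3}.$$
Here $Z$ predicts the final position of the barrier; for $s=0$ we have $Z=\omega>x_1$. Notice that
\begin{equation}\label{clock}
nb=\eta/S,\qquad nb^2=\ell/S^2,\qquad \int_0^\infty nb^2\,ds=1 .
\end{equation}
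The barrier \emph{has level} $j\in\{0,1,2,3\}$ if $V\le2^{j-5}$ and $W\le100^j$. It then has all higher
levels as well. It is \emph{due} if $s=\ell$ and $V\le1/4$; in this case $m_2\le2/(3s)\le3nb^2$.

A \emph{lower barrier} is an upper barrier for $x^*:=(-x_N,\ldots,-x_1)$. We mark its data with a star;
it is located at $-\omega^*$, and we write $\alpha_i^*:=1/(\omega^*+x_i)$. Equation (\ref{sdeY}) is
invariant in law under $x\mapsto x^*$, so all statements below have mirror images.

We work either with a single upper barrier, or with one barrier of each kind. \emph{In the second case
we always assume that $N\ge Mn$.} If each of the two barriers has level $3$ or is due, then their
distance $w:=\omega+\omega^*$ satisfies
\begin{equation}\label{width}
w\ge L\max(1/b,1/b^*),\qquad L:=M^{1/3}/100 .
\end{equation}
This follows from $Nw^{-3}\le m_3\le10^6nb^3$ and $Nw^{-2}\le m_2\le3nb^2$, respectively.

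\begin{lemma}\label{flow}
Let one or two barriers with levels at most $2$ be given for $(x,s_0)$, and let $0\le s_1\le s_0$. Then,
with $\PP_x$-probability at least $\frac14e^{-C\sigma^2}$, there are barriers for $(Y_{s_0-s_1},s_1)$
with the same values of $\ell$ such that, for each of them, the level has grown by at most one and $Z$
has grown by at most its $\eta$.
\end{lemma}

\begin{proof}
We treat two barriers; for a single one, omit the starred terms. Let $s=s_0-t$, and move the barriers by
$\dot\omega=m_1$ and $\dot\omega^*=m_1^*$. We stop at time $s_0-s_1$, or as soon as a barrier with
initial level $j$ reaches $V=2^{j-4}$ or $W=100^{j+1}$. All processes and integrals are taken up to this
stopping time $\tau$. Until then $W,W^*\le10^6$. So the barriers keep a positive distance from the
particles, their equations are uniquely solvable, and (\ref{width}) holds. As
$1/\alpha_i+1/\alpha_i^*=w$ and $L\ge2$, the inequality $\alpha_i^*>b^*$ implies $\alpha_i\le b$.

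We add to (\ref{sdeY}) the drift
$$u_i:=-3\sigma^2\alpha_i\mathbf 1_{\{\alpha_i>b\}}+3\sigma^2\alpha_i^*\mathbf 1_{\{\alpha_i^*>b^*\}}.$$
By the definition of $W$,
\begin{equation}\label{split}
\sum_{i:\alpha_i>b}\alpha_i^q\le nb^qW\quad(q\le3),\qquad
\sum_{i:\alpha_i\le b}\alpha_i^q\le nb^qW\quad(q\ge3).
\end{equation}
With (\ref{clock}), we get $\sigma^{-2}\int_0^\tau\|u\|^2dt\le C\sigma^2$. By Girsanov's theorem there is a
probability measure $\mathbb Q$, equivalent to $\PP_x$, under which
$\tilde B:=B-\sigma^{-1}\int u\,dt$ is a Brownian motion, and whose density has second moment at most
$e^{C\sigma^2}$. Hence $\PP_x(A)\ge\mathbb Q(A)^2e^{-C\sigma^2}$ for all events $A$. It suffices to show
that the conclusion holds with $\mathbb Q$-probability at least $1/2$.

By (\ref{mp}), for $p=1,2,3$, the process $m_p$ has the martingale part
$p\sigma\sum_i\int\alpha_i^{p+1}d\tilde B_i$ and the drift
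$$F_p+(\sigma^2-1)\tfrac{p(p+1)}2m_{p+2}+p\sum_i\alpha_i^{p+1}u_i .$$
A particle with $\alpha_i>b$ contributes at most $-\sigma^2\alpha_i^{p+2}$ to the last two terms. Any
other particle contributes at most
$6\sigma^2\alpha_i^{p+2}+9\sigma^2b^{p+1}\alpha_i^*\mathbf 1_{\{\alpha_i^*>b^*\}}$. So, by (\ref{split}),
the drift is at most
$$F_p-\sigma^2m_{p+2}+nb^p\,r,\qquad r:=C\sigma^2(b^2+bb^*).$$
By (\ref{n}), (\ref{clock}) and the Cauchy--Schwarz inequality, $\int r\,dt\le C/M$. Using $\dot S=-1$
and $\dot b=b/S$, we arrive at
\begin{align}
dZ/\eta&\le r\,dt+dK^{(1)},\label{dZ}\\
dV&\le(nb^2V^2+r)\,dt+dK^{(2)},\label{dV}\\
dW&\le\Bigl(3nb^2VW+r-\frac{\sigma^2m_5}{nb^3}\Bigr)dt+dK^{(3)},\label{dW}
\end{align}
where the $K^{(p)}$ are martingales which start in $0$ and satisfy
$$d\langle K^{(p)}\rangle\le p^2\sigma^2m_{2p+2}(nb^p)^{-2}\,dt.$$

Put $J:=\sigma^2\int_0^\tau m_5/(nb^3)\,dt$. We have $3V\le1$. Multiplying (\ref{dW}) by
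$\exp(-\int_0^tnb^2)$ and integrating, we obtain for large $M$ that
$$\EE_{\mathbb Q}(W_\tau+J)\le e\,(100^j+C/M)\le3\cdot100^j .$$
Thus $\mathbb Q(W_\tau=100^{j+1})\le3/100$ and $\EE_{\mathbb Q}J\le C$. Next,
$\alpha_i\le m_3^{1/3}\le100n^{1/3}b$, so that $m_6\le100n^{1/3}b\,m_5$. Moreover, $m_4\le b\,m_3+m_5/b$.
Therefore
$$\EE_{\mathbb Q}\langle K^{(2)}\rangle_\tau\le Cn^{-2/3},\qquad
\EE_{\mathbb Q}\langle K^{(1)}\rangle_\tau\le C\sigma^2/n^2+C/n\le C/n .$$
By Doob's inequality and for large $M$, we have $\sup|K^{(1)}|,\ \sup|K^{(2)}|\le1/300$ outside an event
of $\mathbb Q$-probability $1/100$.

Assume these two bounds. Then $Z$ grows by at most $\eta$, by (\ref{dZ}). Let
$v:=2^{j-5}\in[1/32,1/8]$. If $V$ reached $2v$, then (\ref{dV}), integrated from the last visit to $v$,
would give $v\le4v^2+C/M+1/150$. This is false for large $M$, because $v-4v^2\ge v/2\ge1/64$. So each
barrier fails with $\mathbb Q$-probability at most $4/100$, and the lemma follows.
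\end{proof}

\begin{lemma}\label{push}
Let the upper barrier $(\omega,\ell)$ for $(x,s)$ be due. Put
$$x_i':=\min(x_i,\ \omega-320\eta),\qquad \omega':=\omega-32\eta,\qquad \ell':=\ell/5 .$$
Then $\|x-x'\|^2\le Cn^2s$, and $(\omega',\ell')$ is a barrier of level $0$ for $(x',s)$ with
$Z'\le Z-8\eta$. If there is also a lower barrier which has level $3$ or is due, then it is a lower
barrier for $x'$, the numbers $V^*,W^*$ grow by at most $1/32$, and $Z^*$ grows by at most $\eta^*$.
\end{lemma}

\begin{proof}
Let $R:=320\eta$. At most $R^2m_2\le R^2/s$ particles are moved, each by at most $R$. As $s=\ell$,
$$\|x-x'\|^2\le Cn^2s\qquad\text{and}\qquad\sum_i|x_i-x_i'|\le Cn\eta .$$
We have $\omega'-x_i'=\max(1/\alpha_i,R)-R/10$. Hence $\alpha_i':=1/(\omega'-x_i')$ satisfies
$$\alpha_i'\le\tfrac{10}9\alpha_i,\qquad \alpha_i'\le1/(288\eta),\qquad
\alpha_i'-\alpha_i\le\tfrac{10}9\cdot32\eta\,\alpha_i^2 .$$
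Recall that $m_2\le2/(3s)$. The first inequality gives $m_2'\le5/(6s)=1/(s+\ell')$, i.e., $V'\le0$. The
second gives $m_3'\le5/(1728\eta s)$, while $n(b')^3=5/(216\eta's)$ with $\eta'\le\eta$; thus $W'\le1$.
The third gives $Z'-Z\le-32\eta(1-20/27)\le-8\eta$.

Now let a lower barrier be present. As $b=1/(2\eta)$, (\ref{width}) gives $w\ge2L\eta\ge2R$ for large
$M$. So the moved particles stay at distance at least $w/2$ from the lower barrier. For $p\le3$, the sum
$m_p^*$ therefore grows by at most $Cn\eta\,w^{-p-1}\le Cn(b^*)^p/L$. As $s\,nb^*\le\eta^*$, the last
claim follows for large $M$.
\end{proof}

From now on $M$ is fixed. We write $\rho,\gamma$ for the values at $(x,T)$, and $\rho^*,\gamma^*$ for
those at $(x^*,T)$. Notice that $\lambda(x^*,T)=-\lambda_N(x,T)$.

\begin{proposition}\label{tail}
For all $x\in C_N$, $T>0$, and $n\ge M(1+\sigma^2)$,
$$\PP_x(Y_{T,1}\le\rho-\sqrt n\,\gamma)\ge e^{-Cn^2/\sigma^2}.$$
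If $N\ge Mn$, the same bound holds for the intersection of this event with
$\{Y_{T,N}\ge-\rho^*+\sqrt n\,\gamma^*\}$.
\end{proposition}

\begin{proof}
We first choose a barrier for $(x,T)$. For $\ell\ge0$, determine $\omega(\ell)$ by $m_2=1/(T+\ell)$, and
put $\kappa:=(T+\ell)^3m_3$. For $\ell=0$ we have $Z=\rho$ and $\kappa=\gamma^3$. For $\ell>0$ we have
$V=0$ and $W=\kappa\sqrt n\,\ell^{-3/2}$. Differentiation and $m_4\le m_3^{4/3}$ give
\begin{equation}\label{branch}
\frac{d\omega}{d\ell}=\frac{T+\ell}{2\kappa},\qquad \frac{dZ}{d\ell}=\frac\ell{2\kappa},\qquad
\frac{d}{d\ell}\kappa^{2/3}\ge-1 .
\end{equation}
Let $\ell$ be the smallest number in $]0,T]$ with $W\le1$, and let $\ell:=T$ if there is none. The
barrier $(\omega(\ell),\ell)$ has level $0$ if $\ell<T$, and it is due with $V=0$ if $\ell=T$. For smaller
parameters $W>1$, so (\ref{branch}) gives $Z\le\rho+\eta$. Moreover, $\gamma^2\le2\ell$. This is clear for
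$\ell=T$, and otherwise $\gamma^2\le\kappa^{2/3}+\ell\le2\ell$ by (\ref{branch}).

For the second statement, choose a lower barrier in the same way. By symmetry let $\ell\ge\ell^*$. We
perform the following steps, where time intervals of length zero are skipped:
\begin{enumerate}
\item[(i)] Lemma \ref{flow} from the remaining time $T$ to $\ell$;
\item[(ii)] Lemma \ref{push} for the upper barrier;
\item[(iii)] Lemma \ref{flow} from $\ell$ to $\ell^*$;
\item[(iv)] Lemma \ref{push} for the lower barrier;
\item[(v)] Lemma \ref{flow} from $\ell^*$ to $0$.
\end{enumerate}
If $\ell^*<T$, then the lower barrier has the levels $1,2,3$ after (i), (ii), (iii). If $\ell^*=T$, then
(i) and (iii) are skipped, and $V^*\le1/32$ after (ii). In both cases the lower barrier is due in (iv).
The upper barrier is due in (ii), and it has the levels $0,1,2$ after (ii), (iii), (iv). So all steps are
admissible. Step (ii) lowers $Z$ by at least $8\eta$, and each other step raises it by at most $\eta$.
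At the end, the largest particle is thus below $\rho-3\eta\le\rho-\sqrt n\,\gamma$. The same holds on the
other side.

Let $A\subset C_N$ be the target set and $f(y,s):=\PP_y(Y_s\in A)$. At the end of (v) we have $f=1$.
Suppose that $f\ge a$ at all configurations which can result from a step as described. Before this step,
we then have $f\ge\frac14e^{-C\sigma^2}a$ for (i), (iii), (v) by the Markov property, and
$f\ge e^{-Cn^2/\sigma^2}a^2$ for (ii), (iv) by Lemma \ref{compare}(2). As $1+\sigma^2\le n^2/\sigma^2$, we
obtain $f(x,T)\ge e^{-Cn^2/\sigma^2}$.

For the first statement, we use the upper barrier only. We perform (i) and (ii), and then apply Lemma
\ref{flow} from $\ell$ to $0$. No condition on $N$ is needed here.
\end{proof}

In low dimensions the two barriers would interfere. Here the following bound is sufficient.

\begin{lemma}\label{lowdim}
For $N\ge2$ and $x\in C_N$, with $\lambda_1,\lambda_N$ taken at $(x,T)$,
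$$\PP_x\bigl(\lambda_N+\gamma^*/2\le Y_{T,N},\ Y_{T,1}\le\lambda_1-\gamma/2\bigr)
\ge e^{-C(\sigma^2+N^2/\sigma^2)}.$$
\end{lemma}

\begin{proof}
By scaling let $T=1$, so that $\gamma,\gamma^*\le1$. Put $a:=\sqrt N/3$ and $v:=kN$.

For the start in $0$, the randomly permuted vector $Y_1/\sigma$ has the density
$c_k^{-1}\prod_{i<j}|y_i-y_j|^{2k}$ with respect to the standard Gaussian measure. By Mehta's integral
\cite{Me} and $\Gamma'(r)/\Gamma(r)\le\log r$,
$$c_k=\prod_{j=1}^N\frac{\Gamma(1+jk)}{\Gamma(1+k)}\le(1+v)^{kN(N-1)/2}.$$
We have $a/\sigma=\sqrt v/3$. Jensen's inequality for the uniform distribution on
$[-\sqrt v/3,\sqrt v/3]^N$ gives
$$\PP_0(\max_i|Y_{1,i}|\le a)\ge(c\sqrt v\,e^{-v/18})^N\Bigl(\frac{cv}{1+v}\Bigr)^{kN(N-1)/2}
\ge e^{-CN(v+1/v)},$$
and $N(v+1/v)=N^2/\sigma^2+\sigma^2$.

Now let $x$ be arbitrary. Along $\phi_t$ the empirical variance grows at the rate $N-1$. Hence
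$(\lambda_1-\lambda_N)/2\ge\sqrt{N-1}\ge a+1/2$. Let $x_i'$ be the point of
$[\lambda_N+a+1/2,\ \lambda_1-a-1/2]$ nearest to $x_i$. As $x_i\in[\lambda_N,\lambda_1]$, we have
$\|x-x'\|^2\le N^2$. Compare $x'$ with the two starting points whose coordinates all equal one endpoint of
this interval. By Lemma \ref{compare}(1) and translation invariance, the event in the lemma has
$\PP_{x'}$-probability at least $\PP_0(\max_i|Y_{1,i}|\le a)$. Lemma \ref{compare}(2) completes the proof.
\end{proof}

\section{The lower bounds and their optimality}

We return to the process (\ref{sde}) at a time $t>0$, so that $X_t=Y_T$ with $T=kt$. The
$\lambda_i=\lambda_i(x,kt)$ are the zeros of (\ref{charpol}), and $\gamma=\gamma(x,kt)$ is defined in
(\ref{rho}).

\begin{theorem}\label{main1}
There is an absolute constant $C$ such that, for all $N\ge1$, $k,t>0$, $x\in C_N$, and $y\ge0$,
$$\PP(X_{t,1}\le\lambda_1-y\gamma)\ge\Phi\Bigl(-\frac C{\sqrt k}-C\sqrt k\,(y+y^2)\Bigr).$$
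Moreover, $\PP(X_{t,1}\le\lambda_1)\le1/2$.
\end{theorem}

\begin{proof}
The last statement is contained in Lemma \ref{concave}, whose function $g$ we now use. Take
$n:=M(1+\sigma^2)+(y+3)^2$. Then $\rho-\sqrt n\gamma\le\lambda_1-y\gamma$ by Lemma \ref{edge}. As
$\Phi(-r)\le e^{-r^2/2}$ for $r\ge0$, Proposition \ref{tail} gives
\begin{equation}\label{rough}
g(\lambda_1-y\gamma)\ge-C\bigl(\sigma+(1+y^2)/\sigma\bigr).
\end{equation}
This proves the theorem if $\sigma^2>1/2$ or $y\ge1$. In the remaining case,
$g(\lambda_1-\gamma)\ge-C/\sigma$ by (\ref{rough}), and $g(\lambda_1+162\sigma^2\gamma)\ge0$ by Lemmas
\ref{concave} and \ref{smallnoise}. By concavity, $g(\lambda_1-y\gamma)\ge-(y+162\sigma^2)\,C/\sigma$, as
claimed.
\end{proof}

\begin{theorem}\label{main2}
There is an absolute constant $C$ such that, for all $N\ge2$, $k,t>0$, and $x\in C_N$,
$$\PP(\lambda_N\le X_{t,N}\le X_{t,1}\le\lambda_1)\ge e^{-C(1+1/k)}.$$
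\end{theorem}

\begin{proof}
Let $n:=M(1+\sigma^2)+16$. We use Proposition \ref{tail} and Lemma \ref{edge} if $N\ge Mn$, and Lemma
\ref{lowdim} otherwise. In both cases,
$$\PP_x\bigl(\lambda_N+\gamma^*/2\le Y_{T,N},\ Y_{T,1}\le\lambda_1-\gamma/2\bigr)
\ge e^{-C(\sigma^2+\sigma^{-2})}.$$
This proves the theorem for $\sigma^2>1/2$. For $\sigma^2\le1/2$, consider the function
$h(r):=g(\lambda_N-r\gamma^*,\lambda_1+r\gamma)$ for $r\ge-1/2$, which is concave by Lemma \ref{concave}.
We have just seen that $h(-1/2)\ge-C/\sigma$. Lemma \ref{smallnoise} for $x$ and for $x^*$ gives
$h(C_0\sigma)\ge0$. Hence $h(0)\ge-2C_0C$, which is the claim.
\end{proof}

Part (1) of the next result shows that both theorems have the right dependence on $k$. Part (2) shows that
$y^2$ in Theorem \ref{main1} cannot be replaced by a smaller power.

\begin{proposition}\label{optimal}
There is an absolute constant $c>0$ such that the following holds for all $k,t>0$.
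\begin{enumerate}
\item[(1)] For some $N\ge2$ and the start in $0$, $\PP(X_{t,1}\le\lambda_1)\le\Phi(-c/\sqrt k)$.
\item[(2)] For every sufficiently large $y$ (depending on $k$), there are $N$ and $x\in C_N$ with
$\PP(X_{t,1}\le\lambda_1-y\gamma)\le e^{-cky^4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By scaling let $T=1$.

(1) The function $u(x,s):=\prod_i\Phi((z-x_i)/(\sigma\sqrt s))$ satisfies
$\partial_su=\frac{\sigma^2}2\Delta u$, and $Du\le0$ because $\Phi$ is log-concave. So $u(Y_t,s)$ is a
bounded supermartingale, and $\PP_0(Y_{1,1}\le z)\le\Phi(z/\sigma)^N$. For the start in $0$ we have
$\lambda_1\le\rho=2\sqrt N$. For $\sigma>1$ and $N:=\lceil\sigma^2\rceil$, the probability in (1) is thus
at most $\Phi(3)^{\sigma^2}$. This proves (1) for $\sigma\ge\sigma_0$, with an absolute constant $\sigma_0$.

For $\sigma\le\sigma_0$ take $N=2$. Then $\lambda_1=1$ and $Y_{1,1}=\sigma(G+R)/\sqrt2$, where $G$ is
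standard normal, and $R>0$ is independent of $G$ with a density $f(r)$ proportional to $r^{2k}e^{-r^2/2}$.
Put $a:=\sqrt{2k}$. For $0<r<a$,
$$\log\frac{f(a+r)}{f(a-r)}=2a^2\operatorname{artanh}(r/a)-2ar\ge\frac{2r^3}{3a},$$
and $f(a-r)=0$ for $r\ge a$. Hence
\begin{align*}
\tfrac12-\PP_0(Y_{1,1}\le1)&=\int_0^\infty(\Phi(r)-\tfrac12)\bigl(f(a+r)-f(a-r)\bigr)\,dr\\
&\ge\int_0^\infty(\Phi(r)-\tfrac12)\bigl(1-e^{-2r^3/(3a)}\bigr)f(a+r)\,dr .
\end{align*}
The last integral is positive and continuous in $a$. For $a\to\infty$, we have
$f(a+r)\to e^{-r^2}/\sqrt\pi$. By Fatou's lemma, the integral is therefore at least $c/a$ for all
$a\ge\sqrt2/\sigma_0$. As $\Phi(-r)\ge1/2-r$ for $r\ge0$, (1) follows.

(2) Write $y=7w^{3/2}$ with $w\ge1$. Take $x:=(\sqrt N+wN^{1/6},0,\ldots,0)$, where $N$ is large
depending on $w$. At $\omega=x_1+N^{1/6}/\sqrt w$ we have
$$m_2\le N/x_1^2+wN^{-1/3}=1-wN^{-1/3}+O(N^{-2/3})<1 .$$
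So the minimizer in (\ref{rho}) is smaller than this $\omega$, and $\gamma\ge\alpha_1\ge\sqrt w\,N^{-1/6}$.
The trial point $\omega=x_1+N^{1/6}$ gives
$$\lambda_1\le\rho\le2\sqrt N+\bigl((w+1)^2+1\bigr)N^{-1/6}\le2\sqrt N+6w^2N^{-1/6}.$$
Hence $\lambda_1-y\gamma\le2\sqrt N-w^2N^{-1/6}$. By Lemma \ref{compare}(1) and Theorem \ref{known}(5),
$$\limsup_{N\to\infty}\PP_x(Y_{1,1}\le\lambda_1-y\gamma)\le\PP(TW_{2k}\le-w^2)\le e^{-kw^6/13}$$
for large $w$. As $w^6=(y/7)^4$, the proof is complete.
\end{proof}

\begin{remark}
For $k=1/2,1,2$, the vector $X_t$ is distributed as the ordered spectrum of $A+G$. Here $A$ is any
deterministic real, complex, or quaternionic Hermitian matrix with spectrum $x$, and $G$ is a suitably
scaled Gaussian orthogonal, unitary, or symplectic matrix. By Theorem \ref{main2}, for $N\ge2$, the whole
spectrum of $A+G$ lies between the extreme zeros of its expected characteristic polynomial with a
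probability which is bounded below by an absolute constant.
\end{remark}

\begin{remark}
For $N=1$ we have $\lambda_1=x_1$. So the upper bound $1/2$ in Theorem \ref{main1} is attained, and Theorem
\ref{main2} needs $N\ge2$. The assumption $k>0$ is also needed. For $k=0$ and the start in $0$, formula
(\ref{charpol}) still holds, with $p(z)=z^N$, but $\PP(X_{t,1}\le0)=2^{-N}$.
\end{remark}

\begin{remark}
Our constants are large, and we do not determine the exact infimum of $\PP(X_{t,1}\le\lambda_1)$ over
$N,t,x$. The start in $0$, Theorem \ref{known}(5), and the classical asymptotics of the largest Hermite
zero show that it is at most $\PP(TW_{2k}\le a_1)$, where $a_1=-2.338\ldots$ is the largest zero of the
Airy function. We do not know whether equality holds. Bessel processes of type B are not treated here.
\end{remark}

\end{document}
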